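# A phase transition in Markov equivalence classes of sparse directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed path in a completed PDAG is a chain of causes shared by all DAGs in a Markov equivalence class. We determine how far such chains reach in a uniformly random class with $p$ vertices and at most $rp$ edges, the model space sampled by He, Jia and Yu. There is a phase transition at an explicit density $r_c\approx0.8725$. Below $r_c$, every vertex has $O(\log p)$ descendants. At $r_c$, the longest directed path has length $p^{1/3+o(1)}$. Above $r_c$, its length is asymptotic to an explicit multiple of $p^{2/3}$, and an explicit positive fraction of all pairs of vertices is joined by a directed path. Uniform sparse DAGs undergo the same transition at a different density, $r=1$.

## 1. Introduction

Conditional independencies determine a causal directed acyclic graph (DAG) only up to Markov equivalence. To learn what observational data typically reveal, He, Jia and Yu [6, 7] built a reversible Markov chain on the set $\mathcal S_p^n$ of equivalence classes with $p$ vertices and at most $n$ edges. They sampled $\mathcal S_p^{rp}$ for $r=1.2,\ 1.5$ and $3$, and found that most edges are directed and that the undirected components are small.

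These findings concern direct causes. An intervention also acts along directed paths, so one wants to know how long the identifiable causal chains are and how many pairs of variables they connect.

Sparsity suggests that both quantities are small. Order the vertices and include each forward edge independently with probability $2r/p$, as is common in simulations. The expected number of directed paths with $j$ edges is then at most $p(2r)^j/(j+1)!$. Hence, for every $r$, paths are shorter than $\log p$ and only $O(p)$ pairs are connected.

In this paper, we show that typical members of $\mathcal S_p^{rp}$ behave very differently once $r>r_c\approx0.8725$. This range includes all three densities studied in [6]. We state the results in Section 2 and prove them in Section 3.

### 1.1. Notation and a preliminary result

Graphs have $p$ labelled vertices and may contain directed and undirected edges. The parent set of $v$ is $\Pi_v$, and a *source* is a vertex without parents. A *v-structure* is a subgraph $x\to v\leftarrow y$ with $x,y$ nonadjacent. We identify an equivalence class with its *completed PDAG*. This graph has the common skeleton of the DAGs in the class, and an edge is directed exactly when all of them orient it in the same way.

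**Lemma 1** (Verma and Pearl [18]; Andersson, Madigan and Perlman [1]).

1. Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures.
2. If $x\to y-u$ occurs in a completed PDAG, then so does $x\to u$.

A *directed path* uses only forward directed edges. Let $\mathrm{De}(u)$ be the set of vertices other than $u$ that are reached from $u$ by directed paths. For a graph $\mathcal G$, let $h(\mathcal G)$ be the largest number of edges in a directed path, and let
$$R(\mathcal G)=\sum_u|\mathrm{De}(u)|.$$
We write $[t]=\{1,\dots,t\}$, and "w.h.p." means with probability tending to one as $p\to\infty$. Positive constants $c,C$ do not depend on $p$ and may change from line to line.

### 1.2. Earlier work

Without an edge bound, Gillispie and Perlman [5] enumerated the classes for small $p$, and Schmid and Sly [16] proved that the ratio of classes to DAGs has a positive limit. McKay [13] showed that an unconstrained uniform DAG has height linear in $p$. For sparse random DAGs, Jahn, Eberhardt and Schulman [10] bounded the first two layers and deduced that equivalence classes are large.

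For random digraphs with cycles allowed, Karp [12] found the threshold for large descendant sets, and Blanc-Renaudie [2] bounded the longest path in the critical window. The closest work to ours is that of Ralaivaosaona, Rasendrahasina and Wagner [14] and Dovgal et al. [3]. They used generating functions to compute the probability that a sparse random digraph is acyclic. Above Karp's threshold, their formula contains a zero of the Airy function, and our Theorem 3(i) is a counterpart for equivalence classes. To our knowledge, $h$ and $R$ have not previously been determined in the supercritical range, either for classes or for DAGs.

Our proof encodes Kahn's topological sort [11] as a walk weighted by its area, as Spencer [17] did for breadth-first search in connected graphs. Positive walks penalized by area are known to converge to Ferrari–Spohn diffusions [4, 9]; we prove the estimate that we need. To compute $R$, we use the idea from [6, 7] of pairing each edge insertion with the deletion that reverses it.

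## 2. Main results and comparison with an experiment

Let $\lambda_c\approx0.7968$ be the positive root of $\lambda=1-e^{-2\lambda}$, and set
$$z_c=e^{-\lambda_c}\approx0.4508,\qquad r_c=\frac32-\frac1{2\lambda_c}\approx0.8725 .$$
For $r\ge r_c$, define
$$\lambda=r-1+\sqrt{(r-1)^2+\lambda_c^2+z_c^2},\qquad \Delta=\lambda-\lambda_c,\qquad\theta=1-e^{-\Delta}.\tag{2.1}$$
Then $\Delta=0$ at $r_c$ and $\Delta>0$ above it. Let $-\alpha\approx-2.3381$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
$$\kappa=\frac{2^{1/3}}{\mathrm{Ai}'(-\alpha)^2}\int_0^\infty\frac{\mathrm{Ai}(x-\alpha)^2}{x}\,dx\approx1.052 .$$

In Theorems 1–3, $r>0$ is fixed, $n=\lfloor rp\rfloor$, and $\mathcal C$ is uniform on $\mathcal S_p^n$.

### 2.1. Directed paths in a typical completed PDAG

**Theorem 1** (Length of causal chains).

**(i)** If $r<r_c$, then w.h.p. every vertex of $\mathcal C$ has at most $C\log p$ descendants. In particular, $h(\mathcal C)\le C\log p$ and $R(\mathcal C)\le Cp\log p$.

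**(ii)** If $r=r_c$, then w.h.p. $c\,p^{1/3}/\log p\le h(\mathcal C)\le Cp^{1/3}\log p$.

**(iii)** If $r>r_c$, then $h(\mathcal C)/p^{2/3}\to\kappa\,\Delta\,\lambda^{-2/3}$ in probability.

**Theorem 2** (Number of causally related pairs). If $r\ge r_c$, then in probability
$$\frac{R(\mathcal C)}{p^2}\to\frac1{\lambda^2}\left\{\frac{\Delta^2}2-z_c^2\Delta+(z_c+z_c^2)\theta+1-e^{z_c\theta}\right\}.$$
The limit is zero at $r_c$ and positive for $r>r_c$.

Theorem 2 says that, above $r_c$, the class alone determines which variable is a cause of the other for a positive fraction of all pairs. This happens although the average degree is bounded.

The mechanism is as follows. Remove sources one at a time and record how many sources are waiting. Below $r_c$, this number stays of order $p$ until the end. Above $r_c$, the supply is nearly exhausted while a positive fraction of the vertices remains. Acyclicity forbids it to vanish, and it stays of order $p^{1/3}$. The remaining vertices then form about $p^{2/3}$ layers of that width.

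**Theorem 3** (Numbers of classes and of v-structures). Let $r>r_c$.

**(i)** $\log|\mathcal S_p^n|=n\log(p/\lambda)+(\log\lambda+\lambda+1-r)p-\big(\alpha\Delta(2\lambda)^{-1/3}+o(1)\big)p^{1/3}$.

**(ii)** The number of v-structures of $\mathcal C$, divided by $p$, converges in probability to $\lambda/2+(\lambda^3-\lambda_c^3)/(6\lambda)$.

### 2.2. Directed paths in a typical DAG

**Theorem 4.** Let $\mathcal D$ be uniform among the DAGs with $p$ vertices and at most $\lfloor rp\rfloor$ edges. Theorem 1 holds for $\mathcal D$ with $r_c$ replaced by $1$, and with $\lambda=r-1+\sqrt{(r-1)^2+1}$ and $\Delta=\lambda-1$. For $r\ge1$, we have $R(\mathcal D)/p^2\to\frac12(1-1/\lambda)^2$ in probability.

The case $r<1$ is essentially known from [12, 14], and we include it for comparison. For $r_c<r<1$, the two natural uniform priors lie in different phases. A uniform DAG has only logarithmic causal chains, while a uniform class has identifiable chains of order $p^{2/3}$.

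### 2.3. The experiment about v-structures

Table 1 evaluates the limits at the densities used in [6].

**Table 1.** Limits for $\mathcal S_p^{rp}$.

| $r$ | $\lambda$ | $h/p^{2/3}$ | $R/\binom p2$ | v-structures per vertex |
|---|---|---|---|---|
| 1.2 | 1.137 | 0.329 | 0.060 | 0.710 |
| 1.5 | 1.543 | 0.588 | 0.171 | 1.114 |
| 3 | 4.200 | 1.375 | 0.588 | 5.019 |

The simulation in [7, Section 2.2] gives an independent check. For $r=1.5$ and $p=100,200,500,1000$, it reports median numbers of v-structures $108,\ 220,\ 557,\ 1110$. Theorem 3(ii) predicts $111,\ 223,\ 557,\ 1114$.

## 3. Proofs

We first replace completed PDAGs by simpler graphs and describe those by a weighted Poisson model. The theorems are then proved in Subsections 3.6–3.8.

### 3.1. Semi-completed PDAGs

**Definition 1.** A *semi-completed PDAG* is a DAG together with an undirected forest on its sources, such that no vertex has a source as its only parent. Let $\mathcal K_n$ be the set of those with $p$ vertices and exactly $n$ edges.

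For a DAG $\mathcal D$, define a set $\Gamma(\mathcal D)$ recursively. A vertex belongs to it if it has no parent, or if it has exactly one parent and that parent is in $\Gamma(\mathcal D)$. Undirecting the edges inside $\Gamma(\mathcal D)$ gives a semi-completed PDAG $K(\mathcal D)$ with source set $\Gamma(\mathcal D)$.

Conversely, the DAGs with $K(\mathcal D)=K$ are obtained by orienting each tree of $K$ away from an arbitrary root. By Lemma 1 they are equivalent. Let $\Phi(K)$ be their completed PDAG. The map $\Phi$ is onto and preserves skeletons. Since the roots are arbitrary, every directed edge of $\Phi(K)$ is a directed edge of $K$.

**Example 1.** If $K$ has the edges $x\to u\leftarrow y$ and $u\to v$, then $\Phi(K)=K$. If $K$ has the edges $x\to u\leftarrow y$ and $x-y$, then $\Phi(K)$ is an undirected triangle.

The next lemma shows that triangles cause all differences between $K$ and $\Phi(K)$. Let $\mathrm{tr}(K)$ be the number of triangles in the skeleton. For a non-source $x$, let $U_x$ consist of $x$ and the ends of directed paths from $x$ whose later vertices each have exactly one parent. Put $u(K)=\max_x|U_x|$, or $0$ if all vertices are sources.

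**Lemma 2.**

1. At most $d(K)=3\,\mathrm{tr}(K)\,u(K)$ directed edges of $K$ are undirected in $\Phi(K)$. Moreover,
$$0\le h(K)-h(\Phi(K))\le d(K),\qquad0\le R(K)-R(\Phi(K))\le p\,d(K).$$
2. For all $j$, we have $\big(\binom p2-j\big)|\mathcal K_j|\le(j+1)|\mathcal K_{j+1}|$.

*Proof.* (1) Suppose that $y\to v$ becomes undirected. If $v$ has at least two parents, this edge lies in a triangle, since it is in no v-structure.

Otherwise, follow sole parents back from $v$. By Definition 1, we reach a vertex $x$ with at least two parents. If $x$ were in no triangle, its incoming edges would stay directed. Lemma 1(2) would then keep every edge on the path from $x$ to $v$ directed. So $x$ is in a triangle and $v\in U_x\setminus\{x\}$. The two cases give at most $3\,\mathrm{tr}(K)+3\,\mathrm{tr}(K)(u(K)-1)$ edges.

By Lemma 1(2), a directed path of $K$ that keeps $j\ge1$ directed edges can be shortened to a directed path of $\Phi(K)$ with $j$ edges. If its first edge stays directed, both endpoints are preserved. The two inequalities follow.

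(2) For each $K\in\mathcal K_j$, fix $\mathcal D$ with $K(\mathcal D)=K$ and a topological order of $\mathcal D$. For each nonadjacent pair $e$, insert the forward edge and form $K(\mathcal D+e)$. By the recursive definition of $\Gamma$, the graph $K(\mathcal D'-e)$ depends only on $K(\mathcal D')$ and $e$. Hence $(K,e)\mapsto(K(\mathcal D+e),e)$ is injective. $\square$

### 3.2. An exploration algorithm and a Poisson model

**Algorithm 1** (Number the vertices of a semi-completed PDAG).

1. Number the $s$ sources $1,\dots,s$ in uniformly random order.
2. Give the next numbers, in uniformly random order, to the $k$ non-sources whose parents are all sources.
3. For $t=s+1,\dots,p$, give the next numbers, in uniformly random order, to the unnumbered vertices whose parents all lie in $[t]$.

By acyclicity, every vertex is numbered. The output consists of a forest $F$ on $[s]$ and parent sets $A_{s+1},\dots,A_p$. Let $k_t$ be the number of these sets with maximum $t$, and put
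$$Y_t=s+k_1+\dots+k_t-t .$$
The possible outputs are characterized by three conditions. No set is a singleton in $[s]$. The $k$ subsets of $[s]$ come first, and the other sets follow in nondecreasing order of their maxima. Finally,
$$Y_t\ge1\quad(0\le t<p),\qquad Y_p=0.\tag{3.1}$$

From now on we allow any $n=rp+O(1)$. Let $P=P_n$ be the law of the output when the input is uniform on $\mathcal K_n$. Each output $K$ with $n$ edges comes from $p!$ pairs of an input and a numbering. Therefore
$$P(K)=\frac{p!}{|\mathcal K_n|}\cdot\frac1{s!\,k!\prod_{t>s}k_t!}.\tag{3.2}$$

Put $t_0=s$ and $t_{i+1}=t_i+Y_{t_i}$. By induction, $[t_i]$ is the set of vertices at which no directed path with more than $i$ edges ends. Call the nonempty intervals $(t_i,t_{i+1}]$ *layers*. Then $h(K)$ is the number of layers.

We next fix parameters. For $r\ge r_c$, take $\lambda$ from (2.1) and $z=z_c$.

For $0<\lambda\le\lambda_c$, let $z(\lambda)$ be the smaller root of $z^2-e^\lambda z+\lambda$. This polynomial is negative at $z=\lambda$. If $\lambda<\lambda_c$, it is also negative at $z=e^{-\lambda}$, while $z(\lambda_c)=z_c$. The continuous function $z(\lambda)e^\lambda-z(\lambda)^2/(2\lambda)$ tends to $0$ as $\lambda\to0$ and equals $r_c$ at $\lambda_c$. For $r<r_c$, choose $\lambda<\lambda_c$ at which it equals $r$, and put $z=z(\lambda)$. Then $ze^\lambda<1$.

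In all cases, set
$$x_*=\min(\lambda,\lambda_c),\qquad\mu(x)=\min(1,ze^x),\qquad\sigma(x)=ze^x-z^2-x .$$
We have $z<\min(1,x_*)$, and direct calculation gives
$$\sigma>0\text{ on }[0,x_*),\qquad\sigma(x_*)=0,\qquad\int_0^\lambda\mu(x)(1+x)\,dx-\frac{z^2}2=\lambda r.\tag{3.3}$$
The corresponding discrete parameters are
$$\varepsilon=\lambda/p,\quad w=e^\varepsilon-1,\quad q=1-e^{-\varepsilon},\quad T=\lfloor x_*/\varepsilon\rfloor,\quad m=p-T,$$
$$\mu_t=\mu(x_*)e^{-\varepsilon(T-t)_+},\qquad\zeta=\mu_1=z+O(1/p),\qquad g_t=\zeta e^{-\varepsilon(t-T)_+}.$$
If $r\le r_c$, then $T=p$. If $r>r_c$, then $m=\Delta/\varepsilon+O(1)$ and $\mu_t=1$ for $t\ge T$.

**Definition 2.** The *Poisson model* $Q$ is generated as follows.

1. Choose $s\ge0$ and a forest $F$ on $[s]$, with $|F|$ edges, with probability
$$e^{-(\zeta-\zeta^2/2)/w}\,(\zeta e^{-\zeta}/w)^s\,w^{|F|}/s!.$$
2. Independently for each $t\in[p]$, form a list of $\mathrm{Poisson}(\mu_t)$ many independent sets. Each contains $t$, and contains each element of $[t-1]$ independently with probability $q$. Let $b_t$ be the sum of the sizes of the sets in list $t$.
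3. Delete the singletons in $[s]$. Merge the lists with $t\le s$ and shuffle them uniformly. Append the other lists in order, and call the resulting sequence $A_{s+1},A_{s+2},\dots$.

Step 1 is normalized by Cayley's formula and the identity $\sum_{j\ge1}j^{j-2}(\zeta e^{-\zeta})^j/j!=\zeta-\zeta^2/2$. Define $k,k_t,Y_t$ as before. Let $\Omega$ be the event that (3.1) holds and the resulting graph has $n$ edges. Put
$$W=\mathbf 1_\Omega\exp\Big\{\sum_{t\le s}(\zeta-g_t)-\varepsilon\sum_{t=T}^{p-1}Y_t\Big\}.$$
The first sum vanishes when $s\le T$. We write $Q[\cdot]$ for expectation under $Q$.

**Lemma 3.** We have $0\le W\le1$ and $P(K)=Q(K)W(K)/Q[W]$. Moreover,
$$|\mathcal K_n|=p!\,\zeta^{-p}w^{p-n}\exp\Big\{\frac{\zeta-\zeta^2/2}{w}+\sum_t\mu_t+\varepsilon\frac{m(m+1)}2\Big\}\,Q[W].\tag{3.4}$$

*Proof.* In Step 2, the expected number of copies of a set $A$ with maximum $t$ is
$$\omega(A)=\mu_tq^{|A|-1}(1-q)^{t-|A|}=g_tw^{|A|-1}.$$
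Given $s$, a possible sequence of sets therefore has probability
$$\exp\Big\{-\sum_t\mu_t+\sum_{t\le s}g_t\Big\}\frac{\prod_v\omega(A_v)}{k!\prod_{t>s}k_t!}.$$
When $Y_p=0$, summation by parts gives
$$\sum_{t>T}(t-T)k_t=\frac{m(m+1)}2-\sum_{t=T}^{p-1}Y_t.\tag{3.5}$$
Multiplying by the probability in Step 1 and by $W$, we obtain, on $\Omega$,
$$Q(K)W(K)=\frac{\zeta^pw^{n-p}}{s!\,k!\prod_{t>s}k_t!}\exp\Big\{-\frac{\zeta-\zeta^2/2}w-\sum_t\mu_t-\varepsilon\frac{m(m+1)}2\Big\}.$$
Comparison with (3.2) proves both identities.

Finally, $\zeta-g_t\le\varepsilon(t-T)_+$ and $Y_t\ge s-t$. These inequalities give $W\le1$, also when $s>T$. $\square$

### 3.3. Estimates in the Poisson model

Call an event *negligible* if its $Q$-probability is $O(e^{-p^{0.4}})$. Let $s_0$ be the number of isolated vertices of $F$. In the next lemma, $\varphi_t$ is a function of list $t$ and may also depend on $s$.

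**Lemma 4.** Under $Q$, the following hold.

1. The means of $s,|F|,s_0$ are $z/\varepsilon,\ z^2/(2\varepsilon),\ ze^{-z}/\varepsilon$, up to $O(1)$. Each deviates from its mean by more than $x\le p$ with probability at most $2e^{-cx^2/p}$. Given $(s,F)$, the same deviation bound holds for $\sum_t\varphi_t$ if $|\varphi_t|\le Cb_t$.
2. The event $\max_tb_t>p^{0.45}$ is negligible. If $|\varphi_t|\le Cb_t^2$ and $\eta>0$ is fixed, a deviation of $\sum_t\varphi_t$ by $\eta p$ from its conditional mean given $s$ is negligible.

*Proof.* The numbers of trees with $j$ vertices are independent Poisson variables with means $w^{-1}j^{j-2}(\zeta e^{-\zeta})^j/j!$. These means are at most $Cpe^{-cj}$, because $z<1$. The stated expectations follow from the identity above and $\sum_jj^{j-1}(\zeta e^{-\zeta})^j/j!=\zeta$. The lists are independent, and $Q[e^{2b_t}]\le C$. Chernoff's bound now gives (1) and the first claim of (2).

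For the second claim, replace $\varphi_t$ by zero when $b_t>p^{0.45}$, and let $\gamma=p^{-0.55}$. Then $\gamma|\varphi_t|\le b_t$ for large $p$. So each centered variable has moment generating function at most $e^{C\gamma^2}$ at $\pm\gamma$, and the deviation probability is $O(e^{-\eta p^{0.45}/2})$. $\square$

In particular, $s>T$ is negligible. For every fixed $\eta>0$, so is the failure of
$$\max_{s\le t\le p}\big|\varepsilon Y_t-\sigma(\min(\varepsilon t,x_*))\big|\le\eta.\tag{3.6}$$

**Lemma 5.** For positive integers $j$ and $L$, the following hold.

1. $Q(\Omega,\ u(K)>j)\le Cpe^{-cj}$.
2. If $r<r_c$, then $Q(\Omega,\ \max_x|\mathrm{De}(x)|>j)\le Cpe^{-cj}$.
3. $Q(\Omega,\text{ more than }jL\text{ layers have at most }L\text{ vertices})\le(1-e^{-2})^j$.

*Proof.* Condition on $(s,F)$. Reveal the lists in order, with the shuffle after list $s$, and stop if $Y$ reaches zero. The parents of $1,\dots,t$ are then known before list $t$ is revealed.

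For (2), fix $x$, mark $x$ and its descendants, and count the undeleted sets that contain a marked vertex. Given the past, the count in list $t$ is Poisson with a known mean $\nu_t$. If $M$ is the total count, then $\exp\{\gamma M-(e^\gamma-1)\sum_t\nu_t\}$ has mean one.

On $\Omega$, we have $M=|\mathrm{De}(x)|$ and $\sum_t\nu_t\le\beta(M+1)$, where
$$\beta=\max_y\sum_{A\ni y}\omega(A)=\zeta(1+w)^{p-1}=ze^\lambda<1 .$$
Choose $\gamma>0$ with $\gamma>(e^\gamma-1)\beta$. Markov's inequality and a union bound over $x$ give (2). For (1), mark $U_x$ and count only singletons. The same argument applies with $\beta=\max_tg_t=\zeta$.

For (3), set $k_t=0$ for $t>p$. Given the past, $Y_{t_{i+1}}=\sum_{t_i<t\le t_{i+1}}k_t$ is Poisson with mean at most $Y_{t_i}$. The layer sizes are therefore dominated by a Galton–Watson process with $\mathrm{Poisson}(1)$ offspring.

Since $1-e^{-x}\le2x/(2+x)$, the progeny of one individual survives $L$ generations with probability at most $2/(L+2)$. A population of at most $L$ thus dies out within $L$ generations with probability at least $(1+2/L)^{-L}\ge e^{-2}$. Having more than $jL$ small layers requires surviving $j$ successive trials of this kind. $\square$

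### 3.4. The normalizing constant

Let $\xi$ be a random walk with steps $\mathrm{Poisson}(1)-1$, and let $\tau$ be its hitting time of zero. For a start at $i\ge1$, the hitting time theorem [8] states that
$$\mathbb P_i(\tau=\ell)=(i/\ell)\,\mathbb P\big(\mathrm{Poisson}(\ell)=\ell-i\big).\tag{3.7}$$

Let $f$ be continuous with compact support in $(0,\infty)$, and put $V(x)=x+\gamma f(x)$. Consider $H=-\frac12\frac{d^2}{dx^2}+V$ on $L^2(0,\infty)$, with a Dirichlet condition at zero. We use the following standard facts [15, Chapters XII–XIII]. The spectrum is discrete, and the lowest eigenvalue $\Lambda(\gamma)$ is simple, analytic in $\gamma$, and has a positive eigenfunction. For $\gamma=0$, the normalized eigenfunction $\psi$ is proportional to $\mathrm{Ai}(2^{1/3}x-\alpha)$. Thus
$$\Lambda(0)=2^{-1/3}\alpha,\qquad\Lambda'(0)=\int f\psi^2,\qquad\int_0^\infty\frac{\psi(x)^2}x\,dx=\kappa.\tag{3.8}$$

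**Lemma 6.** Let $r>r_c$ and $j_0=\lceil\varepsilon^{-1/3}\rceil$. For fixed $f$ and $\gamma$,
$$\sup_{j\ge1}\mathbb E_j\Big[e^{-\varepsilon^{2/3}\sum_{t<m}V(\varepsilon^{1/3}\xi_t)};\ \tau=m\Big]\le e^{-(\Lambda(\gamma)+o(1))m\varepsilon^{2/3}},$$
$$\mathbb E_{j_0}\Big[e^{-\varepsilon\sum_{t<m}\xi_t};\ \tau=m\Big]\ge e^{-(\Lambda(0)+o(1))m\varepsilon^{2/3}}.$$

*Proof.* For Brownian motion $B$, the Feynman–Kac formula reads
$$e^{-LH}\phi(x)=\mathbb E_x\Big[\phi(B_L)e^{-\int_0^LV(B_t)dt};\ B>0\text{ on }[0,L]\Big].$$
It shows that $e^{-H}$ is bounded from $L^2$ to $L^\infty$, and that $e^{-H}1$ decays exponentially. By the spectral theorem, there are constants independent of $L$ such that, for large $L$,
$$\sup_xe^{-LH}1(x)\le Ce^{-L\Lambda(\gamma)},\qquad\inf_{1\le x\le2}e^{-LH}\mathbf 1_{[1,2]}(x)\ge ce^{-L\Lambda(\gamma)}.\tag{3.9}$$

Fix $L$, and consider a block of $b=\lfloor L\varepsilon^{-2/3}\rfloor$ steps of the killed and weighted walk started at $j$. If $\varepsilon^{1/3}j\to x<\infty$, Donsker's theorem shows that the analogues of the two expectations in (3.9) converge to their Brownian values. Indeed, the functionals are bounded and almost surely continuous. If $\varepsilon^{1/3}j\to\infty$, the expectations tend to zero. Hence, for large $p$, (3.9) holds for a block, with constants $2C$ and $c/2$.

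Apply the Markov property to $\lfloor m/b\rfloor-1$ blocks. This leaves $\ell\in[b,2b)$ steps. In the upper bound, they contribute a factor bounded in terms of $L$.

In the lower bound, require every block to end in $\varepsilon^{-1/3}[1,2]$. By (3.7), the walk then first hits zero after exactly $\ell$ further steps with probability at least $c_L\varepsilon^{2/3}$. The probability that it exceeds $\varepsilon^{-1/2}$ during these steps is superpolynomially small. If it does not, their weight is at least $e^{-2L\varepsilon^{-1/6}}$.

Since $m\varepsilon^{2/3}\sim\Delta\varepsilon^{-1/3}$, both bounds follow by letting $p\to\infty$ and then $L\to\infty$. $\square$

**Lemma 7.** If $r\le r_c$, then $Q[W]\ge p^{-C}$. If $r>r_c$, then
$$Q[W]=\exp\{-(\Lambda(0)+o(1))\Delta\varepsilon^{-1/3}\}.$$

*Proof.* The upper bound follows from Lemma 6, because $W\le1$ and $s>T$ is negligible. We prove the lower bounds in three steps. Put $a=\sqrt{p\log p}$. Let $j=0$ if $r\le r_c$, and $j=j_0$ otherwise.

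*Step 1: reaching $Y_T=j$.* With probability at least $1/2$, we have $s=z/\varepsilon+O(a)$ and $Y_s=\sigma(z)/\varepsilon+O(a)$. Condition on such a beginning. Fix $0<\delta<\frac12\min(\sigma(z),x_*-z)$ and put $T_0=s+\lfloor\delta/\varepsilon\rfloor$. Since $Y$ falls by at most one in a step, it is positive up to time $T_0$.

Let $G_t=\sum_{t<u\le T}(1-k_u)$. The event that $G_t\ge1$ for all $T_0\le t<T$ is decreasing in the $k_u$, whose means are at most one. Its probability is therefore at least $\mathbb P_1(\tau=T-T_0)\ge cp^{-3/2}$. By Lemma 4, we keep half of this probability if we also require $G_{T_0}$ to be within $Ca$ of its mean.

Given these variables, the equation $Y_T=j$ prescribes the value of the independent Poisson variable $k_{s+1}+\dots+k_{T_0}$. Its mean has order $p$. Since $\sigma(x_*)=0$, the prescribed value is within $O(a)$ of that mean. By Stirling's formula, it has probability at least $p^{-C}$. When it occurs, $Y_t=j+G_t\ge1$ for $T_0\le t<T$.

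*Step 2: completing the walk.* If $r\le r_c$, then (3.1) already holds. If $r>r_c$, apply the lower bound of Lemma 6 after time $T$. We may also require $\varepsilon\sum_{t\ge T}Y_t\le\sqrt p$, since the other continuations have total weight at most $e^{-\sqrt p}$.

*Step 3: obtaining exactly $n$ edges.* Condition on everything except the nonmaximal elements of the sets with maximum greater than $s$. The total number $X$ of these elements is $\mathrm{Binomial}(N,q)$, where $N=\sum_{t>s}(t-1)k_t$. The conditional mean number of edges is $M_1+M_2$, where
$$M_1=|F|+\sum_{\max A_v\le s}|A_v|+\sum_{s<t\le T}k_t(1+q(t-1)),\qquad M_2=\sum_{t>T}k_t(1+q(t-1)).$$
By Lemma 4, with a sufficiently large implied constant, we keep half the probability in Step 1 if we also require
$$M_1=\varepsilon^{-1}\Big(\int_0^{x_*}\mu(x)(1+x)\,dx-\frac{z^2}2\Big)+O(a),\qquad\sum_{s<t\le T}(t-1)k_t\ge cp^2 .$$
These requirements involve no list after $T$. By (3.5) and Step 2,
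$$M_2=\varepsilon^{-1}\int_{x_*}^\lambda(1+x)\,dx+O(\sqrt p).$$
Now (3.3) gives $M_1+M_2=n+O(a)$. Thus $X$ must take a prescribed value within $O(a)$ of its mean, which has order $p$. This has probability at least $p^{-C}$. $\square$

By Lemma 3, $P(E)\le Q(\Omega\cap E)/Q[W]$ for every event $E$. Hence **negligible events have $P$-probability tending to zero**. In particular, (3.6) and the laws of large numbers in Lemma 4 hold under $P$. By Lemma 5(1), w.h.p. under $P$,
$$u(K)\le C\log p\quad(r\le r_c),\qquad u(K)\le\sqrt p\quad(r>r_c).\tag{3.10}$$

### 3.5. From semi-completed to completed PDAGs

**Lemma 8.** We have $P(\mathrm{tr}(K)=0)\ge c$ and $P(\mathrm{tr}(K)\le\log p)\to1$. Consequently, $|\mathcal S_p^n|\asymp|\mathcal K_n|$, and every $\mathcal B\subseteq\mathcal S_p^n$ satisfies
$$|\mathcal B|/|\mathcal S_p^n|\le C\,P(\Phi(K)\in\mathcal B)+C/p.$$

*Proof.* Condition on $s,F,k,(k_t)_{t>s}$ and all sizes $a_v=|A_v|$. By (3.2), the sets are now independent. The first $k$ are uniform subsets of $[s]$ of the given sizes. Every other $A_v$ consists of its known maximum $t(v)>s$ and a uniform $(a_v-1)$-subset of $[t(v)-1]$.

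Each triangle consists of its last vertex $v$ and two adjacent members of $A_v$. Suppose that $s\ge cp$, and reveal the sets in order. There are at most $n$ edges, and $t(v)$ has exactly $a_{t(v)}$ earlier neighbours. So, given the past, the expected number of adjacent pairs in $A_v$ is at most
$$q_v=C\big(a_v^2+a_va_{t(v)}\big)/p,$$
where the second term is omitted for the first $k$ sets.

Both $\sum_va_v^2$ and $\sum_va_va_{t(v)}\le\sum_{t>s}a_tb_t$ are at most $\sum_tb_t^2$. By Lemma 4(2), w.h.p. $\sum_vq_v\le C$ and $\max_vq_v\le1/2$. For such data, the conditional mean of $\mathrm{tr}(K)$ is bounded. The conditional probability of no triangle is at least $\prod_v(1-q_v)\ge c$.

Since $\Phi$ fixes triangle-free graphs, $|\mathcal S_p^n|\ge c|\mathcal K_n|$. Also, $\Phi$ is onto, and Lemma 2(2) gives $\sum_{j<n}|\mathcal K_j|\le C|\mathcal K_n|/p$. The remaining claims follow. $\square$

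By (3.10) and Lemma 8, w.h.p. $d(K)=O(\log^2p)$ for $r\le r_c$, and $d(K)=O(\sqrt p\log p)$ for $r>r_c$. By Lemmas 2 and 8, it therefore suffices to prove Theorems 1 and 2 for $K$ under $P$.

### 3.6. Proof of Theorem 1

**Proof of (i).** Combine Lemma 5(2) with $Q[W]\ge p^{-C}$. $\square$

**Proof of (ii).** Here $T=p$ and $\mu_t=e^{-\varepsilon(p-t)}$. Let $t\ge s$ and $j=p-t$. On $\Omega$, we have $Y_t=\sum_{u>t}(1-k_u)$. Under $Q$, given $s$, this sum has mean $\sum_{i<j}(1-e^{-\varepsilon i})$. For $j\ge2$, that mean has order $j^2/p$ and is at most $(1-e^{-\lambda})j$.

Put $J=p^{2/3}\log p$. By Poisson tail bounds and $Q[W]\ge p^{-C}$, w.h.p. under $P$ the deviation from the mean is $O(\sqrt{j\log p})$ for all $j\ge J$. For all these $j$, we then have $Y_t\asymp j^2/p$ and $Y_t\le(1-c)j$. Hence, as long as $p-t_i\ge J$,
$$\frac1{p-t_{i+1}}-\frac1{p-t_i}=\frac{Y_{t_i}}{(p-t_i)(p-t_{i+1})}\asymp\frac1p .$$
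Since $p-t_0\asymp p$, it takes order $p/J=p^{1/3}/\log p$ layers to reach the last $J$ vertices.

Among these vertices, at most $J/p^{1/3}$ layers have size greater than $p^{1/3}$. By Lemma 5(3), w.h.p. there are $O(p^{1/3}\log p)$ other layers. $\square$

**Proof of (iii).** Write $\bar Y_t=\varepsilon^{1/3}Y_t$. Fix a small $\delta>0$. Let $\chi$ be continuous, with $0\le\chi\le1$, equal to one on $[\delta,1/\delta]$, and supported in $[\delta/2,2/\delta]$. Put $f(x)=\chi(x)/x$.

*Step 1: the time average of $f$.* By Lemmas 3, 6 and 7, for every fixed $\gamma$,
$$\mathbb E_P\Big[e^{-\gamma\varepsilon^{2/3}\sum_{t=T}^{p-1}f(\bar Y_t)};\ s\le T\Big]\le e^{-(\Lambda(\gamma)-\Lambda(0)+o(1))m\varepsilon^{2/3}}.$$
Apply Markov's inequality with small $\gamma$ of each sign, and use (3.8). We obtain
$$\frac1m\sum_{t=T}^{p-1}f(\bar Y_t)\to\int f\psi^2\quad\text{in probability}.\tag{3.11}$$

*Step 2: very large and very small layers.* At most $\lambda\delta\varepsilon^{-2/3}$ layers have size greater than $\varepsilon^{-1/3}/\delta$. For the small layers, apply Lemma 5(3) with $L=\lceil\delta\varepsilon^{-1/3}\rceil$ and $j=\lfloor\varepsilon^{-1/3}/\sqrt\delta\rfloor$. For small $\delta$, its bound is $o(Q[W])$. Thus, w.h.p.,
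$$0\le h(K)-\sum_i\chi(\bar Y_{t_i})\le(\lambda\delta+2\sqrt\delta)\,\varepsilon^{-2/3}.\tag{3.12}$$

*Step 3: from layers to times.* For $t_i\le t<t_{i+1}$, write $t^-=t_i$. Since $t_{i+1}-t_i=Y_{t_i}$,
$$\sum_i\chi(\bar Y_{t_i})=\varepsilon^{1/3}\sum_{t=s}^{p-1}f(\bar Y_{t^-}).$$
We claim that the last sum differs from $\sum_{t=T}^{p-1}f(\bar Y_t)$ by $o(p)$ in probability. Put $M=\lceil p^{0.4}\rceil$, and consider three kinds of times.

First, let $t<T+M$. For each fixed $\eta>0$, (3.6) shows that w.h.p. $f(\bar Y_{t^-})=0$ for all $t\le T-\eta p$. So these times contribute $o(p)$.

Second, let $t\ge T+M$ and $t-t^-\le M$. Cut $[T,p]$ into consecutive intervals of length $M$, the last possibly shorter. Call an interval rough if $Y$ oscillates by more than $p^{0.3}$ on it. Under $Q$, given $s\le T$, intervals are rough independently, each with probability at most $e^{-cp^{0.2}}$. Having more than $p^{0.3}$ rough intervals is therefore negligible. Apart from $O(p^{0.7})$ values of $t$, we then have $|\bar Y_t-\bar Y_{t^-}|\le2p^{0.3}\varepsilon^{1/3}=o(1)$. Since $f$ is uniformly continuous, the total difference is $o(p)$.

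Third, let $t-t^->M$. Then the layer has more than $M$ vertices, and $f(\bar Y_{t^-})=0$. Since $Y_t\ge t_{i+1}-t$, only $O(p^{1/3})$ times in that layer have $f(\bar Y_t)\ne0$. There are at most $p^{0.6}$ such layers. This proves the claim.

By the claim and (3.11), $\varepsilon^{2/3}\sum_i\chi(\bar Y_{t_i})\to\Delta\int\chi(x)\psi(x)^2x^{-1}dx$ in probability. Use (3.12) and let $\delta\to0$. We get $\varepsilon^{2/3}h(K)\to\kappa\Delta$, as required. $\square$

### 3.7. Proof of Theorem 2

Let $r\ge r_c$. An edge $v\to u$ cannot be inserted when $v\in\mathrm{De}(u)$, so the number of possible insertions measures $R$. Each insertion is reversed by a deletion, and deletions can be counted locally. Write $\mathbb E_n$ for expectation under $P_n$.

**Lemma 9.** We have $|\mathcal K_{n+1}|/|\mathcal K_n|\sim1/\varepsilon$.

*Proof.* In an output of Algorithm 1, take a set with maximum greater than $s$ and add an element below that maximum. This gives another possible output with the same $s,k$ and $k_t$. With $N$ and $X$ as in the proof of Lemma 7, there are $N-X$ such additions and $X$ reverse operations. By (3.2),
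$$|\mathcal K_n|\,\mathbb E_n[N-X]=|\mathcal K_{n+1}|\,\mathbb E_{n+1}[X].$$
The variables $\varepsilon^2N$ and $\varepsilon X$ are bounded. By Lemma 4, both converge in probability to $\int_z^\lambda x\mu(x)\,dx>0$. $\square$

Consider a family of pairs $(K,K')$ of semi-completed PDAGs, where $K'$ is $K$ with one directed edge added. Let $I(K)$ count the pairs with first member $K$, and let $J(K')$ count those with second member $K'$.

**Lemma 10.** Suppose that $\varepsilon J$ converges in probability to a constant $j$ for every $n=rp+O(1)$. Suppose also that every pair satisfies
$$|I(K)-I(K')|\le R(K')-R(K)+Cp.\tag{3.13}$$
Then $\varepsilon^2I\to j$ in probability.

*Proof.* Counting pairs gives $|\mathcal K_n|\,\mathbb E_nI=|\mathcal K_{n+1}|\,\mathbb E_{n+1}J$. By Lemma 9, $\varepsilon^2\mathbb E_nI\to j$. The same holds with $n+1$ in place of $n$.

Now fix $K'$. If deleting an edge destroys all directed paths from $u$ to $v$, that edge lies on every such path. At most $h(K')$ edges have this property for a given $(u,v)$. Hence
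$$\sum_{K}\big(R(K')-R(K)\big)\le p^2h(K'),$$
where the sum is over the graphs paired with $K'$. Summing $I(K)$ over all pairs and using (3.13), we obtain
$$|\mathcal K_n|\,\mathbb E_n[I^2]=|\mathcal K_{n+1}|\Big(\mathbb E_{n+1}[JI]+O\big(p^2\,\mathbb E_{n+1}[h+1]\big)\Big).$$
Subsection 3.6 shows that $\mathbb E_{n+1}h=o(p)$. Therefore $\varepsilon^4\mathbb E_n[I^2]\to j^2$, and the variance of $\varepsilon^2I$ tends to zero. $\square$

Write $R=R_0+R_1$, where $R_0$ sums $|\mathrm{De}(u)|$ over sources and $R_1$ over non-sources. Put $g(x)=\min(z,e^{-x})$, so that $\int_0^\lambda g=z(\lambda_c+\theta)$. We apply Lemma 10 twice.

**Non-sources.** Insert $v\to u$, where $u$ is a non-source and $v\notin\{u\}\cup\Pi_u\cup\mathrm{De}(u)$. The result is semi-completed, and
$$I=p(p-s)-R_1+O(p).$$
This implies (3.13). The reverse deletions are those that leave a parent set which is neither empty nor a single source. Thus
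$$J=\sum_{|A_v|\ge2}|A_v|-\sum_{|A_v|=2}|A_v\cap[s]|.$$
Under $Q$, the expected number of two-element sets containing a given source tends to $\int_0^\lambda g$. By Lemma 4,
$$\varepsilon J\to\int_0^\lambda\mu(x)(1+x)\,dx-(1+z)\int_0^\lambda g=\lambda+\frac{\lambda^2-\lambda_c^2}2-(z+z^2)(\lambda_c+\theta).$$
Subtract this limit from $\lambda(\lambda-z)$ and use $\lambda_c=1-z^2$. Lemma 10 gives
$$\varepsilon^2R_1\to\frac{\Delta^2}2-(z+z^2)(\Delta-\theta).\tag{3.14}$$

**Sources.** Insert $v\to u$, where $u$ is a source that is isolated in $F$, and $v$ is a non-source outside $\mathrm{De}(u)$. The result is again semi-completed, and
$$I=\sum_{u\text{ isolated in }F}\big(p-s-|\mathrm{De}(u)|\big).$$
An insertion removes one term and lowers $s$ by one, so (3.13) holds. Now $J$ counts the vertices $u$ that have exactly one parent and are not the only parent of any vertex.

Under $Q$, if $u>s$ and $Y_{u-1}\ge1$, the set $A_u$ is known before list $u$ is revealed. That list contains no singleton with conditional probability $e^{-g_u}$. By Azuma's inequality, a deviation of $J$ by $\eta p$ from $\sum_{u:|A_u|=1}e^{-g_u}$ on $\Omega$ is negligible.

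If $A_u=\{t\}$, then $t<u\le t+Y_t$. Since $t+Y_t$ is nondecreasing, (3.6) gives $u\le\max(t,T)+o(p)$. Hence $g_u=g_t+o(1)$ uniformly. By Lemma 4,
$$\varepsilon J\to\int_z^\lambda g(x)e^{-g(x)}dx=e^{-z}\big\{z(\lambda_c-z)+e^{z\theta}-1\big\}.$$
By Lemma 10, $\varepsilon^2I$ has the same limit.

Given the directed edges and $s_0$, the isolated vertices of $F$ form a uniform $s_0$-subset of the sources. So $I$ has conditional mean $(s_0/s)\big(s(p-s)-R_0\big)$ and conditional variance at most $p^3$. Since $s_0/s\to e^{-z}$ and $\varepsilon^2s(p-s)\to z(\lambda-z)$, we conclude that
$$\varepsilon^2R_0\to z\Delta+1-e^{z\theta}.\tag{3.15}$$

Adding (3.14) and (3.15) gives the stated limit. The limit in (3.15) is nonnegative, since $R_0\ge0$. The limit in (3.14) is positive for $\Delta>0$, because $\Delta-\theta\le\Delta^2/2$ and $z_c+z_c^2<1$. $\square$

### 3.8. Proofs of Theorems 3 and 4

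**Proof of (i) of Theorem 3.** By Lemma 8, it suffices to estimate (3.4). We have $\log w=\log\varepsilon+O(1/p)$ and $\log\zeta=-\lambda_c+O(1/p)$. The expression in braces equals $(1-z^2/2+\Delta+\Delta^2/2)/\varepsilon+O(1)$. Stirling's formula gives
$$\log|\mathcal K_n|=n\log\frac p\lambda+p\Big(\log\lambda+\frac\lambda2+\frac{\lambda_c^2+z^2}{2\lambda}\Big)+\log Q[W]+O(\log p).$$
By (2.1), $(\lambda_c^2+z^2)/(2\lambda)=1+\lambda/2-r$. Lemma 7 and (3.8) complete the proof. $\square$

**Proof of (ii) of Theorem 3.** The number of v-structures of $\Phi(K)$ is $\sum_v\binom{|A_v|}2-\mathrm{tr}(K)$. By Lemmas 4 and 8, its product with $\varepsilon$ converges in probability to
$$\int_0^\lambda\mu(x)\Big(x+\frac{x^2}2\Big)dx=\frac{\lambda^2}2+\frac{\lambda^3-\lambda_c^3}6 .$$
Lemma 8 transfers this limit to $\mathcal C$. $\square$

**Proof of Theorem 4.** Let $\mathcal K_n$ now be the set of all DAGs with $n$ edges. Lemma 2(2) holds by inserting forward edges, so a uniform DAG with at most $n$ edges has exactly $n$ edges w.h.p.

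Replace $\lambda_c$ by $1$ and $\sigma(x)$ by $ze^x-x$. For $r\ge1$, take $z=e^{-1}$ and $\lambda$ as in the theorem. For $r<1$, take $\lambda=r$ and $z=re^{-r}$. Then $z<\min(1,x_*)$, and (3.3) holds without the term $-z^2/2$.

In Definition 2, let $s$ be Poisson with mean $\zeta/w$, let $F$ have no edges, and delete no sets. Lemma 3 holds with $W=\mathbf 1_\Omega\exp\{-\varepsilon\sum_{t=T}^{p-1}Y_t\}$, and with $\zeta$ in place of $\zeta-\zeta^2/2$.

The estimates for $s$ and the lists in Lemma 4 are unchanged. So are the proofs of (3.6), Lemma 5(2), Lemma 5(3), and Lemmas 6, 7, 9 and 10, except that $-z^2/2$ is dropped from the estimate of $M_1$. Subsection 3.6 therefore applies and proves the three statements of Theorem 1 for $\mathcal D$.

For $r\ge1$, apply Lemma 10 to all insertions that preserve acyclicity. Here $I=p(p-1)-n-R$, and $J$ is the number of edges, so $\varepsilon J\to\lambda r$. Therefore
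$$R/p^2\to1-r/\lambda=\tfrac12(1-1/\lambda)^2.\qquad\square$$

## References

[1] Andersson, S. A., Madigan, D. and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* **25** 505–541.

[2] Blanc-Renaudie, A. (2023). Diameter and long paths in critical digraph. arXiv:2305.04815.

[3] Dovgal, S., de Panafieu, É., Ralaivaosaona, D., Rasendrahasina, V. and Wagner, S. (2024). The birth of the strong components. *Random Structures Algorithms* **64** 170–266.

[4] Ferrari, P. L. and Spohn, H. (2005). Constrained Brownian motion: Fluctuations away from circular and parabolic barriers. *Ann. Probab.* **33** 1302–1325.

[5] Gillispie, S. B. and Perlman, M. D. (2002). The size distribution for Markov equivalence classes of acyclic digraph models. *Artificial Intelligence* **141** 137–155.

[6] He, Y., Jia, J. and Yu, B. (2013). Reversible MCMC on Markov equivalence classes of sparse directed acyclic graphs. *Ann. Statist.* **41** 1742–1779.

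[7] He, Y., Jia, J. and Yu, B. (2013). Supplement to "Reversible MCMC on Markov equivalence classes of sparse directed acyclic graphs". arXiv:1303.0632.

[8] van der Hofstad, R. and Keane, M. (2008). An elementary proof of the hitting time theorem. *Amer. Math. Monthly* **115** 753–756.

[9] Ioffe, D., Shlosman, S. and Velenik, Y. (2015). An invariance principle to Ferrari–Spohn diffusions. *Comm. Math. Phys.* **336** 905–932.

[10] Jahn, E., Eberhardt, F. and Schulman, L. J. (2025). Lower bounds on the size of Markov equivalence classes. arXiv:2506.20933.

[11] Kahn, A. B. (1962). Topological sorting of large networks. *Comm. ACM* **5** 558–562.

[12] Karp, R. M. (1990). The transitive closure of a random digraph. *Random Structures Algorithms* **1** 73–93.

[13] McKay, B. D. (1989). On the shape of a random acyclic digraph. *Math. Proc. Cambridge Philos. Soc.* **106** 459–465.

[14] Ralaivaosaona, D., Rasendrahasina, V. and Wagner, S. (2020). On the probability that a random digraph is acyclic. In *Analysis of Algorithms (AofA 2020)*, LIPIcs **159**.

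[15] Reed, M. and Simon, B. (1978). *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press.

[16] Schmid, D. and Sly, A. (2022). On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.

[17] Spencer, J. (1997). Enumerating graphs and Brownian motion. *Comm. Pure Appl. Math.* **50** 291–294.

[18] Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.
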